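\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\le{\leqslant}
\def\ge{\geqslant}
\def\R{\mathbb{R}}
\def\U{\mathbb{U}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\bH{\mathbf{H}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cY{\mathcal{Y}}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\phi{\varphi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\LARGE\bf Exponential lower bounds for two classes of homotopy algorithms in anisotropy-based optimal filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
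\maketitle

\begin{abstract}
The gains of the anisotropy-based optimal estimator are described by a fixed point equation which consists of two coupled Riccati equations and depends on a scalar parameter $q$. Vladimirov proposed to solve it by a homotopy and deferred the convergence analysis. We show that the Jacobian of this equation is nonsingular at every solution, and that tracing the solution curve can nevertheless take exponentially many steps. For every large $n$, we construct a stable system of order $n$, with scalar signals and rational data of polynomial bit length, for which the following holds at the mean anisotropy level $0.01$. An algorithm which starts from the Kalman filter and extrapolates exact solutions by polynomials in $q$ of degree at most $k$ needs at least $c\,10^{n/(k+1)}$ steps merely to keep its predictions in the domain of the equation. A path of approximate solutions, with relative residual bounded by a factor $\Lambda$, needs at least $c\,(3^{n/2}/\Lambda^2)^{1/(k+1)}$ pieces if the gains on each piece lie in an affine subspace of dimension $k$. Here, $c>0$ is an absolute constant, and the exponent $n/(k+1)$ is of the right order for these systems. The bounds concern the coupled form of the equations and not the filtering problem itself, since every solution also arises from a single Riccati equation.
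\end{abstract}

\section{Introduction}

We study the cost of solving the equations of anisotropy-based optimal filtering by continuation. In this filtering problem, a stable linear discrete time invariant system of order $n$ is driven by a stationary Gaussian disturbance, of which it is only known that its mean anisotropy does not exceed a level $a\ge 0$. One output is observed, and another is to be estimated with the smallest worst-case root-mean-square gain from the disturbance to the error. Vladimirov \cite{V} showed that an estimator of Kalman type is optimal if its gain matrix $\cK$ satisfies
\begin{equation}\label{fix}
    \cK=\bH(\cK,q)
\end{equation}
together with a scalar equation which links $q$ to $a$. An evaluation of $\bH$ involves two discrete time algebraic Riccati equations (DAREs). The first produces a worst-case disturbance, and the second produces new gains against that disturbance. The map $\bH$ is defined only if the estimator is stable and the $H_\infty$-norm of its error operator is less than $1/\sqrt q$.

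At $q=0$, the equation (\ref{fix}) describes the Kalman filter. It was proposed in \cite{V} to solve the equations by a homotopy, and the algorithm and its convergence were left for later work. We ask how good a convergence guarantee for such an algorithm can be.

The qualitative answer is favourable. Theorem~\ref{jac} computes the Jacobian of (\ref{fix}) at an arbitrary solution and shows that its eigenvalues are positive. Solution curves therefore have no turning points or bifurcations, and their compact arcs can be traced by Newton's method with sufficiently small steps.

However, the number of steps has no bound which is polynomial in the order of the system or in the bit length of its data. Since the algorithm is not specified in \cite{V}, we prove this for two classes of methods. We use one system of each large order $n$ and the fixed level $a=0.01$.
\begin{itemize}
\item
The first class consists of predictor-corrector methods with an exact corrector and polynomial extrapolation in $q$ of degree at most $k$. The only requirement is that $\bH$ be defined at the predicted points. Whatever the step size rule, at least $c\,10^{n/(k+1)}$ steps are needed (Theorem~\ref{pred}).
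\item
The second class allows arbitrary predictors, parameterizations and inexact corrections, but requires the whole trajectory to have relative residual at most $\Lambda$, in the sense of (\ref{nbhd}) below. If the trajectory consists of polynomial or rational arcs of degree at most $k$, then there are at least $c\,(3^{n/2}/\Lambda^2)^{1/(k+1)}$ arcs (Theorem~\ref{flat}).
\end{itemize}
Thus, for fixed $\Lambda$, a polynomial number of steps in either class requires a degree of order at least $n/\ln n$. For these systems, $3\cdot 100^{n/(k+1)}$ steps suffice to meet either requirement, with $k\ge1$ and $\Lambda\ge 2$ in the second case (Theorem~\ref{upper}). Iterating the map $\bH$ with a constant relaxation factor is also either unstable or exponentially slow in the linear approximation (Theorem~\ref{iter}).

These results have a limited scope in two respects. First, our systems have poles which are extremely close to the unit circle, although their data have polynomial bit length. Second, the bounds say nothing about methods outside the classes described. In particular, Theorem~\ref{jac} shows that every solution of (\ref{fix}) comes from the stabilizing solution of one DARE, that of the central $H_\infty$ filter \cite{HSK}, which requires no continuation. The exponential cost is thus due to the coupled formulation.

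The mean anisotropy and the anisotropic norm originate in \cite{VKS95}, and coupled Riccati equations for the related control problem were obtained in \cite{VKS96}. The kinship of this approach with minimum entropy $H_\infty$ design \cite{MG} is pointed out in \cite{V}. Homotopy methods for coupled Riccati equations appear in \cite{MB} and were applied to anisotropy-based control in \cite{DKSV}; see \cite{AG} for continuation in general. The experiments in \cite{TKT}, on computing the anisotropic norm of a given system, record a sizeable fraction of failed homotopy runs. Suboptimal anisotropic filters are studied in \cite{T}, and expansions of the optimal filter for small $a$ in \cite{BK}. We know of no earlier lower bound on the number of homotopy steps for these equations.

The idea of counting the segments of a polygonal line in a wide neighbourhood of a solution curve is borrowed from the lower bound of Allamigeon, Benchimol, Gaubert and Joswig for interior point methods \cite{ABGJ}, whose construction is different from ours. Widely separated real poles are a classical source of extremal examples in model reduction \cite{Enns,Glover}. The linear system (\ref{curve}) for our solution curve is an instance of the Adamjan--Arov--Krein formulas for the Nehari problem \cite{AAK}.

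Section~\ref{equations} recalls the equations of \cite{V}, and Section~\ref{jacobian} computes their Jacobian. Section~\ref{family} introduces the systems used in the lower bounds, and Section~\ref{explicit} finds the map $\bH$ and the solution curve for them. The two lower bounds are proved in Sections~\ref{predictors} and~\ref{paths}. Section~\ref{sharp} gives the upper bound, and Section~\ref{iteration} treats the fixed point iteration.

\section{Coupled Riccati equations and the fixed point map}
\label{equations}

Consider a system with state $x_k\in\R^n$, disturbance $w_k\in\R^m$, observation $y_k\in\R^p$ and estimated output $z_k\in\R^r$:
$$
    \begin{bmatrix}x_{k+1}\\ z_k\end{bmatrix}=\cA\begin{bmatrix}x_k\\ w_k\end{bmatrix},
    \qquad
    y_k=\cC\begin{bmatrix}x_k\\ w_k\end{bmatrix},
    \qquad
    \cA:=\begin{bmatrix}A&B\\ \Phi&\Psi\end{bmatrix},
    \qquad
    \cC:=\begin{bmatrix}C&D\end{bmatrix}.
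$$
As in \cite{V}, the matrix $A$ is stable (its spectral radius is less than $1$) and $D$ has full row rank. The variable $z$ in transfer functions is the unit delay, so that the two outputs have the transfer functions
$$
    F_1=D+C\cR B,\qquad F_2=\Psi+\Phi\cR B,\qquad \cR(z):=z(I-zA)^{-1}.
$$
A disturbance obtained from Gaussian white noise by a filter $G\in H_2^{m\times m}$ has the mean anisotropy
$$
    -\frac1{4\pi}\int_{-\pi}^{\pi}\ln\det\frac{m\,G(\re^{i\omega})G(\re^{i\omega})^*}{\|G\|_2^2}\,\rd\omega .
$$
An $a$-anisotropic optimal estimator is a stable causal system $E$ which minimizes the supremum of $\|(F_2-EF_1)G\|_2/\|G\|_2$ over the filters $G$ with mean anisotropy at most $a$. It is sought in the form
$$
    \begin{bmatrix}\wh x_{k+1}\\ \wh z_k\end{bmatrix}
    =\begin{bmatrix}A\\ \Phi\end{bmatrix}\wh x_k+\cK(y_k-C\wh x_k),
    \qquad
    \cK:=\begin{bmatrix}K\\ M\end{bmatrix}\in\R^{(n+r)\times p}.
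$$
The error operator $\Delta_\cK:=F_2-EF_1$ then has the realization matrix $\cE:=\cA-\cK\cC$. Put
$$
    \U:=\big\{(\cK,q):\ A-KC\ \text{is stable},\ q\ge0,\ q\|\Delta_\cK\|_\infty^2<1\big\}.
$$

The first DARE of \cite{V} can be written in block form as
\begin{equation}\label{dare1}
    \diag(Q,I_m)-\cE^\rT\cQ\cE=\begin{bmatrix}-L&I_m\end{bmatrix}^\rT S^{-1}\begin{bmatrix}-L&I_m\end{bmatrix},
    \qquad
    \cQ:=\diag(Q,qI_r).
\end{equation}
For $(\cK,q)\in\U$, the bounded real lemma provides a unique solution $(Q,S,L)$ with $Q\succeq0$, $S\succ0$ and a stable matrix
$$
    A_L:=A-KC+(B-KD)L .
$$
The worst-case shaping filter is $G=\big(I+zL(I-zA_L)^{-1}(B-KD)\big)\sqrt S$. For a symmetric matrix $P$, let
\begin{equation}\label{Sigma}
    \Sigma:=\begin{bmatrix}P&PL^\rT\\ LP&LPL^\rT+S\end{bmatrix},
    \qquad
    T:=\cC\Sigma\cC^\rT .
\end{equation}
The second DARE determines $P\succeq0$ and new gains $\cK'=\left[\begin{smallmatrix}K'\\ M'\end{smallmatrix}\right]$ by
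\begin{equation}\label{dare2}
    P=(\cE'\Sigma\cE'^{\,\rT})_{11},
    \qquad
    \cK'=\cA\Sigma\cC^\rT T^{-1},
    \qquad
    \cE':=\cA-\cK'\cC ,
\end{equation}
where $(\cdot)_{11}$ is the leading block of order $n$, and $A_L':=A-K'C+(B-K'D)L$ is required to be stable. Such a solution is unique if it exists \cite{LR}, and then $\bH(\cK,q):=\cK'$. Stabilizing solutions of DAREs persist under small perturbations and depend smoothly on the data, so that $\bH$ is smooth.

By \cite[Theorem~1]{V}, if $(\cK,q)\in\U$ satisfies (\ref{fix}), then the estimator with the gains $\cK$ is $a$-anisotropic optimal for
\begin{equation}\label{level}
    a=-\frac12\ln\det\frac{mS}{\|G\|_2^2},
    \qquad
    \|G\|_2^2=\Tr(LPL^\rT+S).
\end{equation}

\section{Nonsingularity of the Jacobian}
\label{jacobian}

With the matrices $Q$, $P$, $\Sigma$ and $\cE$, we associate the positive semi-definite matrices
\begin{equation}\label{YZW}
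    Y:=P(I+QP)^{-1},
    \qquad
    \cY:=\diag(Y,I_m),
    \qquad
    Z:=\cE\Sigma\cE^\rT,
    \qquad
    W:=\cE\cY\cE^\rT .
\end{equation}
The last two are partitioned into blocks according to the dimensions $n$ and $r$.

\begin{theorem}\label{jac}
Suppose $(\cK,q)\in\U$ satisfies (\ref{fix}). Then the derivative of $\cK-\bH(\cK,q)$ with respect to $\cK$ at this point is the operator
\begin{equation}\label{J}
    \rd\cK\ \mapsto\ (I+Z\cQ)\,\rd\cK\,(\cC\cY\cC^\rT)T^{-1},
\end{equation}
and all its eigenvalues are real and positive. Furthermore, $qW_{22}\prec I$, and $Y$ is a stabilizing solution of the single DARE
\begin{equation}\label{single}
    Y=W_{11}+qW_{12}(I-qW_{22})^{-1}W_{21},
    \qquad
    \cK=\cA\cY\cC^\rT(\cC\cY\cC^\rT)^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\cK$ vary near the solution, with $(Q,S,L)$ given by (\ref{dare1}). Denote by $\Pi(K,S,L)$ the solution of the Lyapunov equation
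\begin{equation}\label{lyap}
    P=(\cE\Sigma\cE^\rT)_{11}=A_LPA_L^\rT+(B-KD)S(B-KD)^\rT .
\end{equation}
At the solution of (\ref{fix}), we have $\cE\Sigma\cC^\rT=0$. The partial differential of $\Pi$ in $K$ therefore satisfies $\rd P=A_L\,\rd P\,A_L^\rT$ and vanishes there. The solution of (\ref{dare2}) is $\Pi(K',S,L)$, so it has the same value and differential at that point as $\Pi(K,S,L)$. For the rest of the proof, we take $P:=\Pi(K,S,L)$ in (\ref{Sigma}) and (\ref{YZW}). Then $\bH(\cK,q)-\cK$ has the same differential at the solution as $\cE\Sigma\cC^\rT T^{-1}$.

We first derive identities which hold for all nearby $\cK$. By (\ref{dare1}),
$$
    \Omega:=I-\cY\cE^\rT\cQ\cE=\diag(I-YQ,0)+\cY\begin{bmatrix}-L&I\end{bmatrix}^\rT S^{-1}\begin{bmatrix}-L&I\end{bmatrix}.
$$
Since $I-YQ=(I+PQ)^{-1}$, $(I-YQ)P=Y$ and $\begin{bmatrix}-L&I\end{bmatrix}\Sigma=\begin{bmatrix}0&S\end{bmatrix}$, it follows that
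\begin{equation}\label{Omega}
    \Omega\Sigma=\cY,
    \qquad
    \Omega\begin{bmatrix}I\\ L\end{bmatrix}=\begin{bmatrix}I-YQ\\ 0\end{bmatrix}.
\end{equation}
Also, $\cE\Omega=(I-W\cQ)\cE$. The first equality in (\ref{Omega}) thus gives $(I-W\cQ)\cE\Sigma=\cE\cY$, whence
\begin{equation}\label{ident}
    (I-W\cQ)Z=W,
    \qquad
    (I-W\cQ)^{-1}=I+Z\cQ,
    \qquad
    \cE\Sigma\cC^\rT=(I+Z\cQ)\cE\cY\cC^\rT .
\end{equation}
The eigenvalues of $Z\cQ$ are nonnegative. Hence, $\cQ^{1/2}W\cQ^{1/2}\prec I$ and, in particular, $qW_{22}\prec I$. Put
$$
    \cF:=\begin{bmatrix}I&\ qW_{12}(I-qW_{22})^{-1}\end{bmatrix},
    \qquad
    \wt Y:=\cF W\begin{bmatrix}I\\0\end{bmatrix},
    \qquad
    A_Y:=\cF\cE\begin{bmatrix}I\\0\end{bmatrix},
$$
so that $\cF(I-W\cQ)=\begin{bmatrix}I-\wt YQ&0\end{bmatrix}$. On multiplying the first equality in (\ref{ident}) by $\cF$ and using $Z_{11}=P$, we obtain $(I-\wt YQ)P=\wt Y$. Thus $\wt Y=Y$, which is the first equation in (\ref{single}). Multiplication of the second equality in (\ref{Omega}) by $\cF\cE$ gives $(I-YQ)A_L=A_Y(I-YQ)$. The closed-loop matrix $A_Y$ of (\ref{single}) is therefore stable.

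At the solution, the last equality in (\ref{ident}) yields $\cE\cY\cC^\rT=0$, which is the second equation in (\ref{single}). Consequently, $\rd W=\cE\,\rd\cY\,\cE^\rT$ there, and
$$
    \rd Y=\cF\,\rd W\,\cF^\rT=A_Y\,\rd Y\,A_Y^\rT .
$$
Hence, $\rd Y=0$ and $\rd(\cE\cY\cC^\rT)=-\rd\cK\,\cC\cY\cC^\rT$. Differentiation of the last equality in (\ref{ident}) now gives (\ref{J}). The eigenvalues of this operator are products of those of $I+Z\cQ$ and $(\cC\cY\cC^\rT)T^{-1}$. They are positive because $\cC\cY\cC^\rT\succeq DD^\rT\succ0$ and $T\succ0$.
\end{proof}

By the implicit function theorem, the solutions of (\ref{fix}) form smooth curves parameterized by $q$. On a compact arc of such a curve, Newton's method has a uniform radius of convergence, so the arc can be traced in finitely many steps. The remaining sections estimate how many.

\section{A family of systems with widely separated poles}
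\label{family}

From now on, $m=p=r=1$, and $n$ exceeds a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $n\to\infty$ uniformly in all other quantities. For a vector, $\|\cdot\|$ is the largest modulus of its entries, and $\one$ is the vector of ones. Put
$$
    \tau:=100^{-n},
    \qquad
    \alpha_j:=1-\frac{\tau^{j-1}}2,
    \qquad
    \phi_j(z):=\frac{(1-\alpha_j^2)z}{1-\alpha_jz},
    \qquad j=1,\ldots,n,
$$
and consider the system
\begin{equation}\label{sys}
    F_1(z):=\prod_{j=1}^n\frac{z-\alpha_j}{1-\alpha_jz},
    \qquad
    F_2:=RF_1,
    \qquad
    R(z):=\sum_{j=1}^n\phi_j(1/z)=\sum_{j=1}^n\frac{1-\alpha_j^2}{z-\alpha_j}.
\end{equation}

Let $\cP$ be the real span of $1,\phi_1,\ldots,\phi_n$. It consists of the real polynomials of degree at most $n$ divided by $\prod_j(1-\alpha_jz)$, and so contains $F_1$ and $F_2$. We write $f\in\cP$ as $f=f(0)+\sum_j\vec f_j\phi_j$ with $\vec f\in\R^n$. Then
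\begin{equation}\label{values}
    (f(\alpha_i))_{i=1}^n=f(0)\one+\Gamma\vec f,
    \qquad
    f(1)=f(0)+\sigma^\rT\vec f,
\end{equation}
where $\Gamma_{ij}:=\phi_j(\alpha_i)$ and $\sigma_j:=1+\alpha_j$.

We realize (\ref{sys}) with $A:=\diag(\alpha_j)$ and $B_j:=1-\alpha_j^2$. The entries of $D,C$ and of $\Psi,\Phi$ are then the coefficients of $F_1$ and $F_2$ in the above basis. They are rational numbers whose bit length is polynomial in $n$. Since $D=F_1(0)\ne0$, the assumptions of Section~\ref{equations} hold. Comparison of the residues at $1/\alpha_j$ and the equality $F_2(\infty)=0$ show that
\begin{equation}\label{struct}
    C_j\ne0,
    \qquad
    \Phi_j=R(1/\alpha_j)C_j,
    \qquad
    \Psi=\Phi A^{-1}B .
\end{equation}
A change of state coordinates acts linearly on $K$ and does not affect the theorems below.

\begin{lemma}\label{Gamma}
The matrices $\Gamma$ and $\wt\Gamma:=\one\sigma^\rT-\Gamma$ have positive entries, and each can be made symmetric by a positive diagonal similarity. Up to errors $O(n\sqrt\tau)$, the eigenvalues $\lambda_j$ of $\Gamma$ are $\frac12,1,\ldots,1$, and the eigenvalues $\wt\lambda_j$ of $\wt\Gamma$ are $1,\ldots,1$. For $f\in\R^n$ and $1\le j<n$,
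\begin{equation}\label{diff}
    (\Gamma f)_1=\tfrac12f_1+O(n\tau\|f\|),
    \qquad
    (\Gamma f)_{j+1}-(\Gamma f)_j=f_j+f_{j+1}+O(n\tau\|f\|),
\end{equation}
and $\|f\|=O(n\|\Gamma f\|)$.
\end{lemma}

\begin{proof}
The entries
$$
    \Gamma_{ij}=\frac{\alpha_i(1-\alpha_j^2)}{1-\alpha_i\alpha_j},
    \qquad
    \wt\Gamma_{ij}=\frac{(1-\alpha_i)(1+\alpha_j)}{1-\alpha_i\alpha_j}
$$
lie in $(0,2)$, and the diagonal ones are $\alpha_j$ and $1$, respectively. Since $1-\alpha_i\alpha_j\ge1-\min(\alpha_i,\alpha_j)$, we have $\Gamma_{ij}\le2\tau$ for $i<j$ and $\wt\Gamma_{ij}\le2\tau$ for $i>j$. Both matrices are obtained from a symmetric one by positive row and column scalings. They are therefore diagonally similar to the matrices with the entries $(\Gamma_{ij}\Gamma_{ji})^{1/2}$ and $(\wt\Gamma_{ij}\wt\Gamma_{ji})^{1/2}$. These entries are at most $2\sqrt\tau$ off the diagonal, which locates the eigenvalues.

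Up to errors $2\tau$, the $j$th column of $\Gamma$ has zeros above the diagonal, $\alpha_j$ on it and $1+\alpha_j$ below it. This gives (\ref{diff}). By induction, (\ref{diff}) implies $|f_j|\le2j\big(\|\Gamma f\|+O(n\tau\|f\|)\big)$, and the last assertion follows since $n^2\tau=o(1)$.
\end{proof}

In view of Lemma~\ref{Gamma}, uniformly in $-0.95\le s\le0.95$,
\begin{equation}\label{g}
    g(s):=\frac{\det(I+s\wt\Gamma)}{\det(I-s\Gamma)}
    =\prod_{j=1}^n\frac{1+\wt\lambda_js}{1-\lambda_js}
    =(1+o(1))\,\frac{1-s}{1-s/2}\Big(\frac{1+s}{1-s}\Big)^n .
\end{equation}

\section{Explicit form of the map and of the solution curve}
\label{explicit}

With the gains $\cK$, we associate the numbers $\xi_0,\ldots,\xi_n$ and the functions $u,v\in\cP$ given by
\begin{gather*}
    v:=1+C\cR K=\frac{\det(I-z(A-KC))}{\det(I-zA)},
    \qquad
    u:=\xi_0+\sum_{j=1}^n\xi_j\phi_j,\\
    \xi_0:=\Phi A^{-1}K-M,
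    \qquad
    \xi_j:=v(\alpha_j),\quad j=1,\ldots,n .
\end{gather*}
Write $\xi:=(\xi_j)_{j=1}^n=\one+\Gamma\vec v$. Since $\vec v_j=C_jK_j/B_j$ and $\Gamma$ is nonsingular, $(\xi_0,\xi)$ are affine coordinates on the space of gains.

The estimator has the transfer function $(M+\Phi\cR K)/v$. By (\ref{struct}), the function $Rv-M-\Phi\cR K$ has no poles at the points $1/\alpha_j$. Its residues at the points $\alpha_j$ and its value at infinity identify it as $u(1/z)$. Therefore, $\Delta_\cK(z)=F_1(z)u(1/z)/v(z)$, and $|\Delta_\cK|=|u/v|$ on the unit circle. Thus
\begin{equation}\label{U}
    (\cK,q)\in\U
    \quad\Longleftrightarrow\quad
    v\ne0\ \text{for}\ |z|\le1,
    \quad\text{and}\quad
    q|u|^2<|v|^2\ \text{for}\ |z|=1,
\end{equation}
where $q\ge0$. In this case, $v>0$ on $[0,1]$, and so $\xi_1,\ldots,\xi_n>0$.

\begin{lemma}\label{map}
Let $(\cK,q)\in\U$, and put $h:=\det(I-zA_L)/\det(I-zA)\in\cP$. Then $\cK'=\bH(\cK,q)$ is defined and has the coordinates
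\begin{equation}\label{H}
    \xi_0'=0,
    \qquad
    \xi_j'=\xi_j/h(\alpha_j),\quad j=1,\ldots,n .
\end{equation}
Furthermore,
\begin{gather}
\label{factor}
    v(z)v(1/z)-q\,u(z)u(1/z)=h(z)h(1/z)/S,\\
\label{res}
    \xi_j\big(\vec v_j-q\,u(\alpha_j)\big)=h(\alpha_j)\vec h_j/S,\qquad j=1,\ldots,n .
\end{gather}
\end{lemma}

\begin{proof}
For $|z|=1$, put $\zeta:=z(I-z(A-KC))^{-1}(B-KD)$, and evaluate the Hermitian forms in (\ref{dare1}) at the vector $\left[\begin{smallmatrix}\zeta\\1\end{smallmatrix}\right]$. This gives $1-q|\Delta_\cK|^2=|1-L\zeta|^2/S$. Since $1-L\zeta=h/v$, the identity (\ref{factor}) holds on the circle and hence everywhere. Its residues at the points $\alpha_j$ give (\ref{res}).

Now, let $A_0:=A-BC/D$. Since $\det(I-zA_0)=\det(I-zA)F_1/D$, the eigenvalues of $A_0$ are $1/\alpha_j>1$. Elimination of the cross term turns (\ref{dare2}) into the Kalman filter DARE for the pair $(A_0,C+DL)$ with zero process noise and measurement noise variance $D^2S$. This pair is detectable, because
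\begin{equation}\label{A0}
    A_L=A_0+(B/D-K)(C+DL)
\end{equation}
is stable, and $A_0$ has no eigenvalues on the unit circle. These two conditions ensure that the stabilizing solution $P$ exists \cite{LR}.

The matrix $P$ is the controllability gramian of the pair $(A_L',(B-K'D)\sqrt S)$. By (\ref{A0}) with $K'$ in place of $K$, an uncontrollable eigenvalue of this pair would be common to $A_L'$ and $A_0$, which is impossible. Hence, $P\succ0$. The first block row of $\cE'$ is $\begin{bmatrix}A_0&0\end{bmatrix}+(B/D-K')\cC$, and $\cE'\Sigma\cC^\rT=0$. Thus (\ref{dare2}) implies $P=A_L'PA_0^\rT$, so that the eigenvalues of $A_L'$ are $\alpha_1,\ldots,\alpha_n$. In other words, the function $h'$, defined like $h$ but with $A_L'$, is identically $1$.

Finally, $A_L-A$ has rank at most two. The determinant identity for such perturbations, followed by a row operation, gives
$$
    h=\det\begin{bmatrix}1-L\cR B&L\cR K\\ -(C+DL)\cR B&1+(C+DL)\cR K\end{bmatrix}
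     =\det\begin{bmatrix}1-L\cR B&L\cR K\\ -F_1&v\end{bmatrix}.
$$
Since $F_1(\alpha_j)=0$, it follows that $h(\alpha_j)=(1-L\cR(\alpha_j)B)\xi_j$. In the same way, $1=h'(\alpha_j)=(1-L\cR(\alpha_j)B)\xi_j'$, which proves the second formula in (\ref{H}). The first one follows from (\ref{dare2}), since $\begin{bmatrix}\Phi&\Psi\end{bmatrix}=\Phi A^{-1}\begin{bmatrix}A&B\end{bmatrix}$ by (\ref{struct}).
\end{proof}

\begin{lemma}\label{solution}
For every $q\in[0,0.9]$, the equation (\ref{fix}) has a unique solution $\cK_q$ with $(\cK_q,q)\in\U$. It is given by
\begin{equation}\label{curve}
    \xi_0=0,
    \qquad
    \xi=(I-q\Gamma^2)^{-1}\one,
    \qquad
    \vec v=q\Gamma\xi .
\end{equation}
For $s=\pm\sqrt q$, the corresponding functions $u_q$ and $v_q$ satisfy
\begin{equation}\label{dc}
    v_q(1)+s\,u_q(1)=g(s),
    \qquad
    |v_q|^2-q|u_q|^2=g(s)g(-s)\quad\text{for}\ |z|=1 .
\end{equation}
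The level (\ref{level}) increases strictly along this curve and equals $0.01$ at a point $q_*\in(0.3,1/3)$.
\end{lemma}

\begin{proof}
By (\ref{H}) and (\ref{values}), a point of $\U$ solves (\ref{fix}) if and only if $\xi_0=0$ and $h\equiv1$. Then (\ref{res}) gives $\vec v=q\Gamma\xi$, which leads to (\ref{curve}).

Conversely, define the gains by (\ref{curve}). By (\ref{values}),
$$
    v_q(1)+s\,u_q(1)=1+s\sigma^\rT(I+s\Gamma)\xi=1+s\sigma^\rT(I-s\Gamma)^{-1}\one=g(s).
$$
The left-hand side of (\ref{factor}) has zero residues at the points $\alpha_j$ and, by symmetry, at the points $1/\alpha_j$. It is therefore constant, and its value at $z=1$ is $g(s)g(-s)>0$. Thus $v_q$ has no zeros on the unit circle. Since it depends continuously on $q$ and $v_0\equiv1$, it has none in the disc. Hence, $(\cK_q,q)\in\U$ by (\ref{U}). By (\ref{factor}), the function $h$ has constant modulus on the circle. It has no zeros in the closed disc and $h(0)=1$, so that $h\equiv1$.

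On the curve, $G=\sqrt S\,v_q$, and (\ref{level}) takes the form $\re^{2a}=\|v_q\|_2^2$. The functions $\phi_j$ are orthogonal to the constants and have positive inner products with each other. The entries of $\xi$ and $\vec v/q$ are power series in $q$ with positive coefficients. Hence, $a$ increases strictly. This positivity, together with (\ref{values}), (\ref{g}) and (\ref{dc}), also gives
\begin{equation}\label{size}
    \sum_j\xi_j+\sum_j\vec v_j=O\big(g(1/\sqrt3)\big)=O(4^n),
    \qquad 0\le q\le1/3 .
\end{equation}
For such $q$, the relations (\ref{diff}) yield $\xi_1=1+\vec v_1/2+o(1)$ and $\vec v_1=q\xi_1/2+o(1)$, so that $\vec v_1=2q/(4-q)+o(1)$. Since $\|\phi_1\|_2^2=3/4$ and $\|\phi_j\|_2\le\sqrt\tau$ for $j>1$, we obtain
$$
    \re^{2a}=1+\frac{3q^2}{(4-q)^2}+o(1).
$$
The main term is $1.0197\ldots$ at $q=0.3$ and $1.0247\ldots$ at $q=1/3$, whereas $\re^{0.02}=1.0202\ldots$.
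\end{proof}

A homotopy for the level $a=0.01$ has to lead from the Kalman gains $\cK_0$ to $\cK_{q_*}$. The solution curve is regular by Theorem~\ref{jac} and continues well beyond $q_*$. The difficulties described below are thus not caused by a singular point or by approaching the $H_\infty$-optimal level.

\section{Lower bound for polynomial predictors}
\label{predictors}

By a \emph{run of order $k\ge0$} we mean a sequence $0=q_0<q_1<\ldots<q_N=q_*$ together with predicted gains $\wh\cK_1,\ldots,\wh\cK_N$ which satisfy two conditions.
\begin{enumerate}
\item[(i)] $\wh\cK_i$ is the value at $q_i$ of the Hermite interpolation polynomial of the curve $t\mapsto\cK_t$ for at most $k+1$ nodes in $[0,q_{i-1}]$, counted with multiplicity.
\item[(ii)] $(\wh\cK_i,q_i)\in\U$.
\end{enumerate}
Condition (i) covers restarting from the previous solution, as well as secant, tangent, Taylor and Lagrange predictors. Without (ii), the corrector cannot evaluate $\bH$ at its starting point. We grant that the corrector then finds $\cK_{q_i}$ exactly and at no cost.

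The obstruction is easy to see for $k=0$. By (\ref{dc}), with $s=\sqrt q$, the quantity $s\,u_q(1)/v_q(1)$ differs from $1$ by less than $2g(-s)/g(s)$. The solution curve therefore runs exponentially close to the boundary of $\U$. The following lemma deals with higher degrees by showing that the extrapolation error points out of $\U$.

\begin{lemma}\label{step}
Let $q\in[0.28,1/3]$ and $q>t_0\ge\ldots\ge t_k\ge0$. Let $\wh\cK$ be the value at $q$ of the Hermite interpolation polynomial of $t\mapsto\cK_t$ for these nodes. If $(\wh\cK,q)\in\U$, then
$$
    1-t_0/q=O\big(10^{-n/(k+1)}\big).
$$
\end{lemma}

\begin{proof}
We can assume that $k+1\le n/8$, since otherwise the assertion is trivial. Put $s:=\sqrt q$ and $f(t):=v_t(1)-s\,u_t(1)$, so that $f(q)=g(-s)$. The quantity $v(1)-s\,u(1)$ is an affine function of the gains. Its value $\wh f$ at $\wh\cK$ is therefore the value at $q$ of the interpolation polynomial of $f$. By (\ref{U}), we have $\wh f>0$, that is,
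\begin{equation}\label{err}
    f(q)-\wh f<g(-s).
\end{equation}

Let $g_0,g_1,\ldots$ be the Taylor coefficients of $g$. By (\ref{dc}),
$$
    f(qx)=\sum_{j\ge0}c_jx^j,
    \qquad
    c_j:=s^{2j}(g_{2j}-sg_{2j+1}),
$$
and hence,
$$
    \psi(x):=\frac{f(q)-f(qx)}{1-x}=\sum_{i\ge0}r_ix^i,
    \qquad
    r_i:=\sum_{j>i}c_j=g(-s)-\sum_{j\le i}c_j .
$$
These series converge in a disc of radius greater than $1$. We claim that
\begin{equation}\label{r}
    r_i\ge0\ \ \text{for all}\ i,
    \qquad
    1\le r_0\le r_1\le\ldots\le r_k .
\end{equation}
Convolution preserves log-concavity of nonnegative sequences without internal zeros \cite{Karlin}. The product formula in (\ref{g}) thus shows that the numbers $g_l$ are positive and $g_{l+1}/g_l$ is nonincreasing. Consequently, once $c_j$ is nonnegative, so are all the later terms. For every $i$, one of the two expressions for $r_i$ then shows that $r_i\ge0$.

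Next, the elementary symmetric polynomials $e_i$ of $\wt\lambda_1,\ldots,\wt\lambda_n\ge0.9$ satisfy $(i+1)e_{i+1}\ge0.9(n-i)e_i$. Hence, $e_{i+1}\ge2e_i$ for $i\le2k$. Since $(g_l)$ is the convolution of $(e_i)$ with a positive sequence, $g_{l+1}\ge2g_l$ for $l\le2k$. As $s>1/2$, this gives $c_j\le0$ for $j\le k$. Finally, $r_0\ge sg_1-1\ge1$, because $g_1=\sigma^\rT\one\ge n$. This proves (\ref{r}).

Put $x_l:=t_l/q$. Newton's formula for the interpolation error reads
$$
    f(q)-\wh f=\psi[x_0,\ldots,x_k]\prod_{l=0}^k(1-x_l),
$$
where the brackets denote a divided difference. The divided difference of $x^i$ is the sum of all monomials of degree $i-k$ in $x_0,\ldots,x_k$. By (\ref{r}),
$$
    \psi[x_0,\ldots,x_k]\ge\sum_{i\ge k}r_ix_0^{i-k}\ge\frac{\psi(x_0)}{k+1}.
$$
Indeed, the middle sum dominates each of the first $k$ terms of $\psi(x_0)$, and also the sum of the remaining terms. Together with (\ref{err}), this gives
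\begin{equation}\label{key}
    (1-x_0)^{k+1}<(k+1)\,g(-s)/\psi(x_0).
\end{equation}

Let $s_0:=0.52$. Then $s-s_0>0.009$ and $(1+s_0)/(1-s_0)=19/6>\sqrt{10}$. By (\ref{g}), both $g(-s)$ and $1/g(s_0)$ are $O(10^{-n/2})$. If $t_0\ge s_0^2$, then the monotonicity of $\psi$ and (\ref{dc}) imply
$$
    \psi(x_0)\ge\psi(s_0^2/q)\ge-f(s_0^2)=\frac{s-s_0}{2s_0}g(s_0)-\frac{s+s_0}{2s_0}g(-s_0)\ge\frac{g(s_0)}{200},
$$
and the assertion follows from (\ref{key}). If $t_0<s_0^2$, then $1-x_0>1/30$. In this case, (\ref{key}) and $\psi(x_0)\ge1$ give $1-x_0\le30(1-x_0)^2=O(10^{-n/(k+1)})$.
\end{proof}

\begin{theorem}\label{pred}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $k\ge0$, every run of order $k$ for the system (\ref{sys}) has
$$
    N\ge c\,10^{n/(k+1)}
$$
steps.
\end{theorem}

\begin{proof}
The intervals $[q_{i-1},q_i]$ with $q_i\ge0.28$ cover $[0.28,0.3]$. By Lemma~\ref{step}, each of them has length $O(10^{-n/(k+1)})$.
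\end{proof}

\section{Lower bound for paths of approximate solutions}
\label{paths}

We now drop the assumptions on the predictor and the corrector and bound the residual instead. For $\cK'=\bH(\cK,q)$, the ratio of the characteristic polynomials of the two estimators is
$$
    \chi(z):=\frac{\det(I-z(A-K'C))}{\det(I-z(A-KC))}=1+zC(I-z(A-KC))^{-1}(K'-K).
$$
It measures the residual $K'-K$ in a way which does not depend on the state coordinates. For $\Lambda\ge1$, define
\begin{equation}\label{nbhd}
    \cN_\Lambda:=\big\{(\cK,q)\in\U:\ \Lambda^{-1}\le\chi(z)\le\Lambda\ \ \text{for all}\ z\in[0,1]\big\}.
\end{equation}
This set contains the solution curve and imposes no bound on $M'-M$. We put
$$
    \delta:=\Lambda^23^{-n/2}.
$$
The next lemma shows that the points of $\cN_\Lambda$ obey a linear recurrence with relative accuracy $\delta$.

\begin{lemma}\label{recurrence}
Suppose $\delta\le1$, $q\in[0.28,0.3]$ and $(\cK,q)\in\cN_\Lambda$. Then, with $\kappa:=(1+q)/(1-q)\in(1,2)$,
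\begin{equation}\label{rec}
    \Big|\frac{\xi_{j-1}+\xi_{j+1}}2-\kappa\xi_j\Big|\le\frac{\delta\|\xi\|}n,
    \qquad 1<j<n .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{H}), we have $\chi(\alpha_j)=1/h(\alpha_j)$, so that $\Lambda^{-1}\le h(\alpha_j)\le\Lambda$. Lemma~\ref{Gamma} and (\ref{values}) then give $\|\vec h\|=O(n\Lambda)$. Put
$$
    b_j:=u(\alpha_j)=\xi_0+(\Gamma\xi)_j,
    \qquad
    \mu:=\min_{1\le j\le n}\xi_j>0 .
$$
The identity (\ref{factor}) and the maximum principle for $u/v$ and $h/v$ show that
\begin{equation}\label{maxp}
    \xi_j\ge\sqrt q\,|b_j|,
    \qquad
    \xi_j\ge h(\alpha_j)/\sqrt S .
\end{equation}
In particular, $1/\sqrt S\le\Lambda\mu$. By (\ref{res}) and (\ref{maxp}),
\begin{equation}\label{e}
    |\vec v_j-qb_j|\le\|\vec h\|/\sqrt S=O(n\Lambda^2\mu).
\end{equation}

We next show that
\begin{equation}\label{growth}
    \mu=O\big((6/19)^{n/2}\|\xi\|\big).
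\end{equation}
This is clear if $\|\xi\|>10^n\mu$. Otherwise, (\ref{diff}) and (\ref{maxp}) imply
$$
    b_{j+1}-b_j\ge0.99(\xi_j+\xi_{j+1})\ge\max\big\{\mu,\ 0.52(|b_j|+|b_{j+1}|)\big\}.
$$
Thus $b_j\ge0$ implies $b_{j+1}\ge\max\{\mu,\frac{19}6b_j\}$, and $b_{j+1}\le0$ implies $-b_j\ge\max\{\mu,\frac{19}6|b_{j+1}|\}$. Starting at the index $\lceil n/2\rceil$, we move to the right if $b_{\lceil n/2\rceil}\ge0$ and to the left otherwise. This leads to an index $j$ with $|b_j|\ge(19/6)^{n/2-2}\mu$. Now (\ref{growth}) follows from (\ref{maxp}).

By (\ref{e}) and (\ref{growth}), we have $\vec v_j=qb_j+o(\delta\|\xi\|/n)$, and so $\|\vec v\|=O(\|\xi\|)$. Also, $n\tau=o(\delta/n)$. Application of (\ref{diff}) to $\vec v$ and to $\xi$ therefore gives
$$
    \xi_{j+1}-\xi_j=q(b_j+b_{j+1})+o(\delta\|\xi\|/n),
    \qquad
    b_{j+1}-b_j=\xi_j+\xi_{j+1}+o(\delta\|\xi\|/n).
$$
On eliminating the numbers $b_j$, we obtain
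$$
    \xi_{j+1}-2\xi_j+\xi_{j-1}=q(\xi_{j+1}+2\xi_j+\xi_{j-1})+o(\delta\|\xi\|/n),
$$
which implies (\ref{rec}).
\end{proof}

\begin{theorem}\label{flat}
Let $n$ be sufficiently large, $k\ge0$ and $\Lambda\ge1$. Suppose a continuous path in the set $\cN_\Lambda$ for the system (\ref{sys}) leads from $q=0$ to $q=q_*$ and consists of $N$ pieces, on each of which $K$ stays in an affine subspace of $\R^n$ of dimension at most $k$. Then
$$
    N\ge\frac1{16000}\Big(\frac{3^{n/2}}{\Lambda^2}\Big)^{1/(k+1)} .
$$
\end{theorem}

\begin{proof}
It suffices to show that the values $q\in[0.28,0.3]$ attained on one piece lie in a set of Lebesgue measure at most $320\,\delta^{1/(k+1)}$. This is trivial unless $80^{k+1}\delta<1$, which we assume. Then $n\ge2k+3$.

Let $(\cD\xi)_j:=(\xi_{j-1}+\xi_{j+1})/2$, and consider the following $k+2$ affine functions of $K$:
$$
    \eta_i:=\sum_{j=k+2}^{n-k-1}(\cD^i\xi)_j,
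    \qquad i=0,\ldots,k+1 .
$$
Their restrictions to an affine subspace of dimension at most $k$ are linearly dependent. Hence, there are constants $\beta_i$ with $\sum_i|\beta_i|=1$ such that $\sum_i\beta_i\eta_i=0$ on the piece.

Take a point of the piece with $q\in[0.28,0.3]$. By iterating (\ref{rec}), we obtain
$$
    |\eta_i-\kappa^i\eta_0|\le2^i\delta\|\xi\| .
$$
Since the entries of $\xi$ are positive, (\ref{rec}) also gives $\xi_{j\pm1}+\delta\|\xi\|\le4(\xi_j+\delta\|\xi\|)$ for $1<j<n$. Every index is within $k+1$ steps of the range of summation in $\eta_0$. Therefore, $\|\xi\|\le4^{k+1}(\eta_0+\delta\|\xi\|)$, and so $\eta_0\ge8^{-(k+1)}\|\xi\|$. Consequently, the polynomial $\beta(x):=\sum_i\beta_ix^i$ satisfies
\begin{equation}\label{small}
    |\beta(\kappa)|\le16^{k+1}\delta .
\end{equation}

Let $\rho_l$ be the complex roots of $\beta$. Since $\sum_i|\beta_i|=1$, the modulus of the leading nonzero coefficient is at least $\prod_l(1+|\rho_l|)^{-1}$. If $|\rho_l|>4$, then $|\kappa-\rho_l|\ge(1+|\rho_l|)/5$. Otherwise, $1+|\rho_l|\le5$. Thus (\ref{small}) implies
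$$
    \prod_{l:\ |\rho_l|\le4}|\kappa-\rho_l|\le80^{k+1}\delta<1 .
$$
In particular, this product is nonempty. By P\'olya's theorem \cite{Polya}, the real points at which a monic polynomial of degree $\nu\ge1$ has modulus at most $\varepsilon$ form a set of measure at most $4\varepsilon^{1/\nu}$. Since $\nu\le k+1$ in our case, $\kappa$ lies in a set of measure at most $320\,\delta^{1/(k+1)}$ which depends only on the piece. The same bound holds for $q$, because $\rd\kappa/\rd q>1$.
\end{proof}

The case $k=1$ of Theorem~\ref{flat} covers all polygonal lines. For general $k$, it covers arcs which are polynomial of degree at most $k$ in any parameter, such as $q$, $a$ or the arc length. It also covers rational arcs whose numerators and common denominator have degree at most $k$. For fixed $k$, the bound remains exponential even for the tolerance $\Lambda=1.3^n$.

\section{Sharpness of the exponent}
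\label{sharp}

The following theorem shows that, for our systems, the exponent $n/(k+1)$ cannot be improved by more than a constant factor. It concerns only the requirements of the two preceding sections, and not the convergence of a particular corrector.

\begin{theorem}\label{upper}
For all sufficiently large $n$ and all $k\ge0$, the system (\ref{sys}) admits a run of order $k$ with at most $3\cdot100^{n/(k+1)}$ steps. If $k\ge1$, then $(\cK_0,0)$ and $(\cK_{q_*},q_*)$ can also be joined within $\cN_2$ by at most this number of polynomial arcs of degree at most $k$.
\end{theorem}

\begin{proof}
Divide $[0,q_*]$ into at most $3\cdot100^{n/(k+1)}$ intervals of a length $\ell$ with $(6\ell)^{k+1}\le100^{-n}$. On each of them, interpolate the solution curve at $k+1$ nodes of that interval. For a run, we use the Taylor polynomial at the left endpoint. For a continuous path, we include both endpoints among the nodes. It suffices to show that the interpolant stays in $\cN_2$ over its interval.

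The vector $\xi$ in (\ref{curve}) has positive Taylor coefficients. By (\ref{g}) and (\ref{dc}), it is therefore $O(g(1/\sqrt2))=O(6^n)$ for complex $|q|\le1/2$. By Cauchy's estimate, the interpolation error in $\xi$ is $O(6^n(6\ell)^{k+1})=O(0.06^n)$, while $\xi_0$ remains zero. By Lemma~\ref{Gamma} and the bound $|\phi_j|\le2$, the errors in $u$ and $v$ on the closed unit disc are $O(n^2\,0.06^n)$.

The exact functions $u_q$ and $v_q$ are $O(4^n)$ on the disc by (\ref{size}). The constant $g(s)g(-s)$ in (\ref{dc}) is at least $1/2$, so that $|v_q|^2\ge1/2$ on the disc. Hence, the interpolated functions satisfy $|v|\ge1/2$ on the disc, and $|v|^2-q|u|^2$ is constant on the circle up to a factor $1+O(n^2\,0.24^n)$. The interpolated point thus belongs to $\U$.

Since $h$ has no zeros in the closed disc and $h(0)=1$, it follows from (\ref{factor}) that $h(\alpha_j)=1+O(n^2\,0.24^n)$. By (\ref{H}) and (\ref{size}), this gives $\|\xi'-\xi\|=O(n^2\,0.96^n)$. The function $v'$ associated with $K'$ therefore satisfies $v'-v=O(n^4\,0.96^n)$ on the disc, and $\chi=v'/v=1+o(1)$.
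\end{proof}

\section{Lower bound for the fixed point iteration}
\label{iteration}

The form of (\ref{fix}) also suggests solving the two DAREs alternately, possibly with a constant relaxation factor $\omega\in\R$:
\begin{equation}\label{relax}
    \cK\ \mapsto\ \cK+\omega\big(\bH(\cK,q_*)-\cK\big).
\end{equation}
By Theorem~\ref{jac}, this iteration converges locally to $\cK_{q_*}$ for all sufficiently small $\omega>0$. The last theorem shows how small the factor has to be.

\begin{theorem}\label{iter}
For the system (\ref{sys}) with sufficiently large $n$ and for every $\omega\in\R$, the derivative of the map (\ref{relax}) at $\cK_{q_*}$ has spectral radius at least $1-2\cdot10^{-n}$. The spectral radius exceeds $1$ if $\omega>2\cdot10^{-n}$ and, in particular, for the plain alternation $\omega=1$.
\end{theorem}

\begin{proof}
By (\ref{H}), the operator (\ref{J}) is block triangular in the coordinates $(\xi_0,\xi)$ and has the eigenvalue $1$. We compute its restriction to the subspace $\rd\xi_0=0$. Let $\Xi:=\diag(\xi_1,\ldots,\xi_n)$. At the solution, $h\equiv1$ and $\vec v_j=q_*u(\alpha_j)$, so that differentiation of (\ref{H}) and (\ref{res}) gives
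$$
    \rd(\xi-\xi')=\Xi\Gamma\,\rd\vec h,
    \qquad
    \rd\vec h=S\,\Xi(\Gamma^{-1}-q_*\Gamma)\,\rd\xi .
$$
The restriction is thus the matrix $S\,\Xi\Gamma\Xi(\Gamma^{-1}-q_*\Gamma)$, where $S\ge1$ by (\ref{dare1}).

The diagonal similarity of Lemma~\ref{Gamma} commutes with $\Xi$, so we can replace $\Gamma$ with its symmetric form. Then $\Gamma^{-1}-q_*\Gamma\succeq\frac12I$, and the positive definite matrix $\Xi\Gamma\Xi$ has the diagonal entries $\alpha_j\xi_j^2$. Hence, the largest eigenvalue $\lambda$ of the restriction satisfies
$$
    \lambda\ge\frac{\|\xi\|^2}4\ge\frac{u_{q_*}(1)^2}{16n^2}\ge10^n .
$$
The last inequality follows from (\ref{g}) and (\ref{dc}), since $(1+s)/(1-s)>3.4$ for $s=\sqrt{q_*}$. The derivative of (\ref{relax}) has the eigenvalues $1-\omega$ and $1-\omega\lambda$. The larger of their moduli is at least $(\lambda-1)/(\lambda+1)$, and it exceeds $1$ for $\omega>2/\lambda$.
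\end{proof}

\end{document}
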